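# AN ELEMENTARY PROOF OF THE ACCURACY BOUND FOR LOCALLY ADAPTIVE VOLATILITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Mercurio and Spokoiny (2004) on the accuracy of the *locally adaptive volatility estimate* (LAVE). The original argument rests on a deviation inequality for self-normalized martingales. We show instead that the rejection of a nearly homogeneous interval forces a linear inequality between two averages of independent variables, from which the volatility cancels. Chernoff's bound then suffices. The constants improve, the volatility need be neither bounded nor predictable, and all powers $0<\gamma\le2$ of the returns are covered. We also make explicit three qualifications which the original proof uses and without which the printed statement fails.

*AMS 2000 subject classifications.* Primary 62M10; secondary 62G05, 60E15.

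*Key words and phrases.* Volatility, adaptive estimation, interval of homogeneity, Chernoff bound.

**1. Introduction.** Our purpose is to prove by elementary means that the LAVE procedure estimates the current volatility nearly as well as if a good averaging interval were known in advance.

The procedure is due to Mercurio and Spokoiny (2004), cited below as MS, and builds on the pointwise adaptation of Lepski (1990). It enlarges a window of past returns until the averages over two complementary parts of the window disagree, and then averages over the last accepted window. Theorem 4.1 of MS makes two claims. A window on which the volatility varies little is unlikely to be rejected. Once such a window has been accepted, the later steps cannot spoil the estimate.

The proof in MS splits each average into a trend and a martingale. Since the variance of the martingale is random, the proof requires an exponential supermartingale and an extension of the self-normalized inequality of Liptser and Spokoiny (2000). Since this variance is also unknown, it has to be compared with its estimate. Three deviation events are controlled for each test, and the result depends on a priori bounds for the volatility.

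Later work has treated other procedures. Härdle, Herwartz and Spokoiny (2003) gave a multivariate extension. Spokoiny (2009) and Čížek, Härdle and Spokoiny (2009) used likelihood ratio tests and obtained risk bounds under a "small modeling bias" condition. Delattre and Gaïffas (2011) analyzed Lepski's rule for martingale errors with an observed bound on the noise level, by means of a new self-normalized inequality. We know of no proof of the theorem of MS other than the original one.

Our approach keeps the noise multiplicative. The transformed innovations are nonnegative, so a local average can only increase when the volatility is replaced by its maximum, and only decrease when it is replaced by its minimum. The test depends on a ratio of two averages, so the maximum cancels, however it depends on the data. No random variance is left to control.

Cancellation of the scale is a familiar idea. For exactly constant volatility it appears in Section 6.2 of MS and in Lemma 3.2 of Spokoiny (2009). Bibinger, Jirak and Vetter (2017) use it asymptotically, for ratios of local realized volatilities. What we add is a pathwise version for nonconstant volatility, which loses nothing against the finite sample bound of MS. The division of the proof into a rejection bound and a deterministic comparison is Lepski's, and we take it over from MS.

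Sections 2 and 3 recall the model and the procedure. Section 4 states the result and compares it with the original formulation. Section 5 concludes, and Section 6 contains the proofs.

**2. The model and its power transformation.** The returns are

$$R_t=\sigma_t\xi_t,\qquad t=1,\dots,\tau,$$

where the $\xi_t$ are independent standard Gaussian variables. The $\sigma_t$ are arbitrary positive random variables. In MS they are predictable and satisfy

$$b\le\sigma_t^\gamma\le bB \tag{2.1}$$

for constants $b>0$ and $B\ge1$. We do not assume either property.

Fix $0<\gamma\le2$ and put $C_\gamma=\mathbf E|\xi_1|^\gamma$. Then

$$|R_t|^\gamma=\theta_tU_t,\qquad \theta_t=C_\gamma\sigma_t^\gamma,\qquad U_t=|\xi_t|^\gamma/C_\gamma .$$

The target of estimation is $\theta_\tau$. The $U_t$ are i.i.d. and nonnegative with mean one. Let $s=s_\gamma$ be their standard deviation, and write $U_t=1+s\zeta_t$. Throughout, $a$ is any positive constant such that

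$$\log\mathbf Ee^{u\zeta_1}\le au^2/2\qquad\text{for }|u|\le 1/(as). \tag{2.2}$$

Such a constant exists. Indeed, since $\gamma\le2$, the left side is finite near zero, where it equals $u^2/2+O(|u|^3)$. It is therefore at most $u^2$ on some interval $|u|\le u_0$, and $a=\max\{2,1/(su_0)\}$ will do.

REMARK 2.1. The constant $a_\gamma$ of MS, which is constructed there for $\gamma\le1$, is defined by the same inequality without a restriction on $u$. All our bounds thus hold with $a=a_\gamma$. For $\gamma=2$ one may take $a=2$: here $s=\sqrt2$, and for $p=\sqrt2u\in[-\frac12,\frac12]$ the left side of (2.2) is $\sum_{k\ge2}p^k/(2k)\le p^2/2=u^2$.

**3. Adaptive estimation.** We first introduce the local averages and then the rule which selects one of them.

3.1. *Local averages.* For an interval $I$ consisting of $|I|$ time points, let $\tilde\theta_I$, $\bar\theta_I$ and $\bar U_I$ be the averages over $I$ of $|R_t|^\gamma$, $\theta_t$ and $U_t$, respectively. Put

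$$h_I=s|I|^{-1/2},\qquad \Delta_I=\max_{t\in I}|\theta_t-\theta_\tau|,\qquad v_I=h_I\Big(\frac1{|I|}\sum_{t\in I}\theta_t^2\Big)^{1/2},\qquad \tilde v_I=h_I\tilde\theta_I .$$

Here $\Delta_I$ bounds the bias of $\tilde\theta_I$, while $v_I$ plays the part of its standard deviation and is estimated by $\tilde v_I$.

3.2. *Choice of the interval.* Let $\mathcal I$ be a fixed family of at least two candidate intervals ending at $\tau$. Each $I\in\mathcal I$ has a fixed set $\mathcal J(I)$ of testing intervals, which are proper subintervals ending at $\tau$. The smallest candidate is not tested. As in MS (Section 6.1 and the proof of Theorem 4.1), the set $\mathcal J(I)$ contains all candidates smaller than $I$.

Given $\lambda>0$, the candidate $I$ fails the test $J\in\mathcal J(I)$ if

$$|\tilde\theta_J-\tilde\theta_{I\setminus J}|>\lambda\sqrt{\tilde v_J^2+\tilde v_{I\setminus J}^2}. \tag{3.1}$$

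A candidate is *rejected* if it or a smaller candidate fails a test. The LAVE is $\hat\theta=\tilde\theta_{\hat I}$, where $\hat I$ is the largest candidate which is not rejected.

With each test we associate the numbers

$$N_J=\min\{|J|,|I\setminus J|\},\qquad \rho_J=\lambda sN_J^{-1/2},\qquad \lambda_J=\lambda(1-\rho_J),\qquad \mu_J=\frac{\lambda}{1+\rho_J},$$

suppressing their dependence on $I$. Note that $\lambda_J\le\mu_J\le\lambda$.

**4. Theoretical properties.** We state the result in the form which the proof delivers and then deduce the theorem of MS.

4.1. *The accuracy bound.* Fix $\mathbb I\in\mathcal I$ and $D\ge0$. Let $\mathcal I(\mathbb I)$ be the set of candidates contained in $\mathbb I$, including $\mathbb I$ itself. The interval $\mathbb I$ is regarded as good when

$$\delta_{\mathbb I}=\max_{I\in\mathcal I(\mathbb I)}\Delta_I/v_I$$

does not exceed $D$. Define the events

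$$A=\{\mathbb I\text{ is not rejected},\ \delta_{\mathbb I}\le D\},\qquad G=\{|\tilde\theta_{\mathbb I}-\bar\theta_{\mathbb I}|\le\lambda v_{\mathbb I}\}.$$

THEOREM 4.1. (a) *We have*

$$\mathbf P(\mathbb I\text{ is rejected},\ \delta_{\mathbb I}\le D)\le\sum_{I\in\mathcal I(\mathbb I)}\sum_{J\in\mathcal J(I)}2e^{-(\mu_J-D)_+^2/(2a)}. \tag{4.1}$$

*Suppose in addition that $N_J^{1/2}\ge2s\lambda$ for all tests. Then:*

(b) *Whenever $\mathbb I$ is not rejected,*

$$|\hat\theta-\tilde\theta_{\mathbb I}|\le\tfrac54\lambda\tilde v_{\mathbb I}. \tag{4.2}$$

(c) *On $A\cap G$,*

$$|\hat\theta-\theta_\tau|\le\big(D+3\lambda+2\lambda s(D+\lambda)|\mathbb I|^{-1/2}\big)v_{\mathbb I}. \tag{4.3}$$

*If $Dh_{\mathbb I}\le1/4$, the probability that $A$ occurs and* (4.3) *fails is at most $2e^{-\lambda^2/(2a)}$.*

REMARK 4.1. The case $D=0$ of (4.1) bounds the probability of a false alarm in a change point model. The change points need not be stopping times.

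4.2. *The original formulation.* The next statement is Theorem 4.1 of MS, with the qualifications explained in Remark 4.2. Its last sentence is an addition.

COROLLARY 4.2. *Suppose that $\lambda_J\ge\max\{D,1\}$ for all $I\in\mathcal I(\mathbb I)$ and $J\in\mathcal J(I)$. Then, for every $B\ge1$,*

$$\mathbf P(\mathbb I\text{ is rejected},\ \delta_{\mathbb I}\le D)\le\sum_{I\in\mathcal I(\mathbb I)}\sum_{J\in\mathcal J(I)}12\sqrt e\,\lambda_J(1+\log B)\,e^{-(\lambda_J-D)^2/(2a)}. \tag{4.4}$$

*Suppose also that $N_J^{1/2}\ge2s\lambda$ for all tests. Then $|\hat\theta-\tilde\theta_{\mathbb I}|\le2\lambda\tilde v_{\mathbb I}$ on $A$, and* (4.3) *holds on $A\cap G$. Unless the sum in* (4.4) *is empty, it even bounds the probability that $\delta_{\mathbb I}\le D$ and either $\mathbb I$ is rejected or one of these two inequalities fails.*

REMARK 4.2. The printed statement in MS differs in three places. In each, the original proof uses the qualification made here or a stronger one, and the unqualified claim is false.

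For the counterexamples take $\theta_t\equiv1$, so that $\delta_{\mathbb I}=0$, and two candidates $I_1\subset I_2$ of lengths $N$ and $2N$, with the single test $J=I_1$. The averages $x=\tilde\theta_{I_1}$ and $y=\tilde\theta_{I_2\setminus I_1}$ have a positive joint density on $(0,\infty)^2$. The test fails when $|x-y|>\rho\sqrt{x^2+y^2}$, where $\rho=\lambda sN^{-1/2}$.

(i) No condition on $\lambda_J$ is printed, but the proof applies a martingale inequality which requires $\lambda_J-D\ge1$. Take $\mathbb I=I_2$ and $\rho<1$. The left side of (4.4) is positive and independent of $D$, and it tends to one as $\lambda\to0$. The right side tends to zero both as $D\to\infty$ and as $\lambda\to0$.

(ii) The length condition is printed as $N_J\ge2s\lambda$, but the proof uses it with the square root. Take $\mathbb I=I_1$, $\rho=0.9$ and $N\ge4$, so that the printed condition holds. At $y=6x$ the test is passed, since $5<0.9\sqrt{37}$. Yet $\hat\theta-x=2.5x>1.8x=2\lambda\tilde v_{\mathbb I}$. Both strict inequalities persist in a neighborhood.

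(iii) Inequality (4.3) is printed as holding on all of $A$, but the proof invokes a deviation bound for $\tilde\theta_{\mathbb I}$, that is, it works on $G$. Some exceptional event is unavoidable. If $x$ and $y$ are large and nearly equal, then $A$ occurs and $\hat\theta$ is large, while the right side of (4.3) is a constant.

**5. Conclusions and outlook.** The accuracy of the LAVE follows from the positivity of the noise, the scale invariance of the test and Chernoff's bound. The factor $\lambda_J(1+\log B)$ in (4.4), which comes from self-normalization, is unnecessary. Normality enters only through (2.2), so the proof applies unchanged to any i.i.d. nonnegative $U_t$ with mean one, positive variance and a finite exponential moment. It would be interesting to know whether a similar comparison in the order of positive semidefinite matrices simplifies the multivariate theory.

**6. Proofs.** The only probabilistic tool needed for Section 4 is the bound of Chernoff (1952), in the following form.

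LEMMA 6.1. *Let $J_1,\dots,J_m$ be disjoint intervals and let $w=(\sum_ih_{J_i}^2)^{1/2}$. For constants $|c_i|\le1$ and $0<z\le1/w$,*

$$\mathbf P\Big(\sum_ic_i(\bar U_{J_i}-1)>zw\Big)\le e^{-z^2/(2a)}.$$

PROOF. Call the sum $Z$ and put $u=z/(aw)$. For $t\in J_i$, the coefficient of $\zeta_t$ in $uZ$ is $uc_is/|J_i|$. Its modulus is at most $uw^2/s\le1/(as)$. By independence and (2.2), $\mathbf Ee^{uZ}\le e^{au^2w^2/2}$. Markov's inequality gives the bound $e^{-uzw+au^2w^2/2}=e^{-z^2/(2a)}$. □

We also record what the definitions give on every path. If $\theta^-$ and $\theta^+$ are the minimum and maximum of $\theta_t$ over $I$, then, for every subinterval $J\subseteq I$,

$$\theta^-\bar U_J\le\tilde\theta_J\le\theta^+\bar U_J,\qquad h_I\theta^-\le v_I\le h_I\theta^+,\qquad \theta^+-\theta^-\le2\Delta_I. \tag{6.1}$$

PROOF OF THEOREM 4.1(a). Fix $I\in\mathcal I(\mathbb I)$ and $J\in\mathcal J(I)$. Write

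$$K=I\setminus J,\qquad x=\tilde\theta_J,\qquad y=\tilde\theta_K,\qquad w=\sqrt{h_J^2+h_K^2},\qquad \mu=\mu_J .$$

We may assume $D<\mu$, since otherwise (4.1) is trivial. Consider the event that (3.1) holds, $\Delta_I\le Dv_I$ and $x>y$. On this event the triangle inequality in the plane gives

$$\lambda wx\le\lambda\sqrt{h_J^2x^2+h_K^2y^2}+\lambda h_K(x-y)<(1+\rho_J)(x-y),$$

that is, $y<(1-\mu w)x$. In particular, the event is empty unless $\mu w<1$.

Since $4/|I|\le1/|J|+1/|K|$, we have $2h_I\le w$. Hence (6.1) gives $\theta^+-\theta^-\le2Dv_I\le Dw\theta^+$, and then

$$(1-Dw)\,\theta^+\bar U_K\le y<(1-\mu w)\,x\le(1-\mu w)\,\theta^+\bar U_J .$$

Cancel $\theta^+$ and center the two averages:

$$(1-\mu w)(\bar U_J-1)-(1-Dw)(\bar U_K-1)>(\mu-D)w .$$

The volatility has disappeared. As $0\le Dw<\mu w<1$, Lemma 6.1 bounds the probability by $e^{-(\mu-D)^2/(2a)}$. The case $y>x$ follows by exchanging $J$ and $K$. Summing over the tests proves (4.1). □

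PROOF OF THEOREM 4.1(b). There is nothing to prove if $\hat I=\mathbb I$. Otherwise $\hat I$ has passed the test $J=\mathbb I$. With $K=\hat I\setminus J$, $x=\tilde\theta_J$ and $y=\tilde\theta_K$, this and the length condition give

$$(x-y)^2\le\lambda^2(h_J^2x^2+h_K^2y^2)\le(x^2+y^2)/4 .$$

Thus $3x^2+3y^2\le8xy\le8x^2+2y^2$, so that $y^2\le5x^2$. Put $q=|K|/|\hat I|$. Then $\hat\theta-x=q(y-x)$ and $qh_K^2=(1-q)h_J^2$. Therefore

$$(\hat\theta-x)^2\le\lambda^2q^2(h_J^2+5h_K^2)x^2=q(5-4q)\lambda^2\tilde v_{\mathbb I}^2\le\tfrac{25}{16}\lambda^2\tilde v_{\mathbb I}^2 .\qquad\square$$

PROOF OF THEOREM 4.1(c). We drop the subscript $\mathbb I$. By (4.2) and the triangle inequality, (4.3) holds on $A$ as soon as

$$|\tilde\theta-\theta_\tau|\le\big(D+\lambda(1+2Dh)\big)v,\qquad \tilde v\le\tfrac32(1+\lambda h)v, \tag{6.2}$$

because $\frac54\cdot\frac32<2$. On $A\cap G$ both bounds follow from $|\bar\theta-\theta_\tau|\le Dv$ and $h\bar\theta\le v$.

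Now let $Dh\le1/4$ and put $E=\{|\bar U-1|\le\lambda h\}$. The interval $\mathbb I$ contains the smallest candidate, which is a testing interval, so $\lambda h\le1/2$. Lemma 6.1 yields $\mathbf P(E^c)\le2e^{-\lambda^2/(2a)}$. On $A\cap E$, the inequalities (6.1) give

$$|\tilde\theta-\theta_\tau|\le Dv+\lambda h\theta^+,\qquad \tilde v\le(1+\lambda h)h\theta^+,\qquad h\theta^+\le(1+2Dh)v\le\tfrac32v,$$

and (6.2) follows again. □

PROOF OF COROLLARY 4.2. Since $D\le\lambda_J\le\mu_J$, each term of (4.1) is at most $2e^{-(\lambda_J-D)^2/(2a)}$. This is less than half of the corresponding term of (4.4). The two pathwise inequalities are contained in (b) and (c). If the sum has a term, indexed by $J$, then $|\mathbb I|\ge N_J$ and

$$Dh_{\mathbb I}\le\lambda_JsN_J^{-1/2}=\rho_J(1-\rho_J)\le1/4 .$$

So the last assertion of (c) applies. Its exceptional probability $2e^{-\lambda^2/(2a)}$ is less than the other half of that term. □

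This completes the proofs.

REMARK 6.1. MS bound $\mathbf P(G^c)$ separately, through their Theorem 8.1. We have not used such a bound. In Corollary 4.2 it adds information only if $\mathbb I$ is the untested smallest candidate and $Dh_{\mathbb I}>1/4$. So that this case needs no reference either, we derive the bound by the method of mixtures [see de la Peña, Klass and Lai (2004)].

Assume, as MS do, that $\sigma_t$ is predictable, that (2.1) holds and that the inequality in (2.2) holds for all $u$. Put $M=\sum_{t\in\mathbb I}\theta_t\zeta_t$ and $V=(\sum_{t\in\mathbb I}\theta_t^2)^{1/2}$. Then $G^c=\{|M|>\lambda V\}$, and $V_0\le V\le BV_0$ with $V_0=C_\gamma b|\mathbb I|^{1/2}$. Successive conditioning gives $\mathbf E\exp(uM-au^2V^2/2)\le1$. Set $u=\lambda e^{-r}/(aV_0)$ and integrate over $0\le r\le\log B+1/\lambda$. If $M>\lambda V$ and $p=r-\log(V/V_0)$ lies in $[0,1/\lambda]$, the exponent is at least

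$$\frac{\lambda^2}{2a}\big(1-(1-e^{-p})^2\big)\ge\frac{\lambda^2-1}{2a}.$$

The same argument applies to $-M$. Hence $\mathbf P(G^c)\le2(1+\lambda\log B)e^{-(\lambda^2-1)/(2a)}$. Since (2.2) forces $a\ge1$, for $\lambda\ge1$ this is smaller than the bound $4\sqrt e\,\lambda(1+\log B)e^{-\lambda^2/(2a)}$ of their Theorem 8.1.

## REFERENCES

BIBINGER, M., JIRAK, M. and VETTER, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.* **45** 1542–1578.

CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

ČÍŽEK, P., HÄRDLE, W. and SPOKOINY, V. (2009). Adaptive pointwise estimation in time-inhomogeneous conditional heteroscedasticity models. *Econom. J.* **12** 248–271.

DE LA PEÑA, V. H., KLASS, M. J. and LAI, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

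DELATTRE, S. and GAÏFFAS, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121** 2899–2924.

HÄRDLE, W., HERWARTZ, H. and SPOKOINY, V. (2003). Time inhomogeneous multiple volatility modeling. *J. Financial Econometrics* **1** 55–95.

LEPSKI, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LIPTSER, R. and SPOKOINY, V. (2000). Deviation probability bound for martingales with applications to statistical estimation. *Statist. Probab. Lett.* **46** 347–357.

MERCURIO, D. and SPOKOINY, V. (2004). Statistical inference for time-inhomogeneous volatility models. *Ann. Statist.* **32** 577–602.

SPOKOINY, V. (2009). Multiscale local change point detection with applications to value-at-risk. *Ann. Statist.* **37** 1405–1436.
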